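\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathscr B}
\newcommand{\Lg}{\mathscr L}
\newcommand{\ty}{\tilde y}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for the\\ Symmetric Primal-Dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of He, Wang and Yu for the symmetric primal-dual algorithm (SPIDA), a Bregman proximal method for saddle point problems with bilinear coupling. The three subproblems of an iteration bound three consecutive differences of the saddle function. The sum of these bounds is the only fact about the algorithm that the proof needs: tested at a solution, at an arbitrary point and at a cluster point, it shows that the iterates converge. The same inequality leads to the ergodic rate and, under an error bound, to a linear rate at least as good as the original one. The step size condition is unchanged. The original argument tacitly uses a continuity property of the kernels. We make it explicit, and we show by an example that the theorem is false if no such property is assumed.
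\end{abstract}

\section{Introduction}

Many models in imaging, learning and constrained optimization lead to the saddle point problem
\begin{equation}\label{problem}
\min_{x\in\X}\max_{y\in\Y}\ \bigl\{\Lg(x,y):=f(x)+\langle Ax,y\rangle-g(y)\bigr\}.
\end{equation}
Here $\X\subseteq\R^n$ and $\Y\subseteq\R^m$ are nonempty closed convex sets, $A$ is an $m\times n$ matrix, and $f:\X\to(-\infty,\infty]$ and $g:\Y\to(-\infty,\infty]$ are proper, closed and convex. Neither function is assumed to be smooth.

The alternating scheme of Arrow and Hurwicz \cite{AHU} can cycle on \eqref{problem}. Chambolle and Pock \cite{CP} obtain convergence by extrapolating one of the variables. Another remedy is to update one variable twice, first as a predictor and then as a corrector. This is done by Chen and Teboulle \cite{CT94}, by Tseng \cite{Tseng}, by Bonettini and Ruggiero \cite{BR} for smooth problems, and by Chen, Huang and Zhang \cite{CHZ} with Euclidean proximal steps. The algorithm SPIDA of He, Wang and Yu \cite{HWY} is of this type and allows Bregman proximal steps on both $f$ and $g$. Their main theorem says that its iterates converge to a saddle point. It is accompanied by an ergodic $O(1/N)$ estimate and by a linear rate under an error bound.

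The proof in \cite{HWY} begins with a long comparison of the two dual subproblems, in which the Bregman distances are expanded and regrouped by means of an auxiliary function and a free parameter. A second lemma converts this into estimates for $\Lg$, and the limit is identified by going back to the optimality conditions of the subproblems. For Euclidean kernels, the result also follows from \cite{CHZ}, where the proof uses a fixed point characterization of the solutions, three lemmas on the iterates and a convergence criterion for continuous maps. Very short analyses are known for the ergodic rates of related methods \cite{CST,LY}.

Our proof follows the values of $\Lg$ along the path
\[
(x^{k+1},y)\ \longrightarrow\ (x^{k+1},y^{k+1})\ \longrightarrow\ (x^{k+1},\ty^{k+1})\ \longrightarrow\ (x,\ty^{k+1}),
\]
where $\ty^{k+1}$ is the predictor. Each subproblem controls one segment, and the three bounds add up to one inequality. This replaces both lemmas of \cite{HWY} and needs no free parameter. The limit is then identified in the same inequality, so each subproblem is used exactly once in the entire convergence proof. No subgradients, fixed point map or variational inequality are needed for it.

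The tools are classical. The three-point inequality is due to Chen and Teboulle \cite{CT93}. Testing the predictor at the corrected point is Nemirovski's device for mirror-prox \cite{Nem} (see \cite[Proposition 1]{CST} for a concise form), and it also occurs within the computations of \cite{CHZ,HWY}. The last step is the usual Fej\'er argument. What we contribute is the reduction of the proof to these steps, a sharper residual estimate for the linear rate, and the example described next.

One hypothesis has to be made explicit. The proof in \cite{HWY} passes to the limit in the gradients of the kernels and in the Bregman distances, which requires some continuity at a cluster point. This is automatic if the kernels are differentiable on $\X$ and $\Y$. Our proof applies whenever those limit passages are valid (Remark \ref{rem:scope}), and we show that the theorem fails if nothing of the kind is assumed.

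Section \ref{sec:pre} fixes the notation and proves the three-point inequality. Section \ref{sec:main} recalls SPIDA and proves the three convergence results. Section \ref{sec:ex} contains the example, on which the preceding proofs do not depend, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Vector norms are Euclidean and $\|A\|$ is the spectral norm. We extend $f$ and $g$ by $+\infty$ outside $\X$ and $\Y$, and write $u=(x,y)$, $\U=\X\times\Y$ and $\D=\dom f\times\dom g$. A point $\bar u=(\bar x,\bar y)\in\U$ is a saddle point of \eqref{problem} if and only if
\begin{equation}\label{saddle}
\Lg(\bar x,y)-\Lg(x,\bar y)\le0\qquad\text{for all }(x,y)\in\D.
\end{equation}
Indeed, \eqref{saddle} forces $\bar u\in\D$, and the choices $x=\bar x$ and $y=\bar y$ give the two usual inequalities. As in \cite{HWY}, the set $\U^\star$ of saddle points is assumed to be nonempty.

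A \emph{kernel} is a proper closed convex function $h$. If $h$ is differentiable at $z$, its Bregman distance is
\[
\B_h(v,z)=h(v)-h(z)-\langle\nabla h(z),v-z\rangle.
\]
We use two standard facts.
\begin{itemize}
\item[(B1)] If $h$ is $\kappa$-strongly convex, then $\B_h(v,z)\ge\frac\kappa2\|v-z\|^2$.
\item[(B2)] For $v\in\dom h$, the function $\B_h(v,\cdot)$ is continuous relative to the set of points where $h$ is differentiable, because $h$ and $\nabla h$ are \cite[Theorems 10.1 and 25.5]{Roc}.
\end{itemize}

\begin{lemma}[Three-point inequality \cite{CT93}]\label{lem:three}
Let $F$ be a finite convex function on a convex set $C\subseteq\dom h$, and let $z^+$ minimize $F+\B_h(\cdot,z)$ over $C$, where $h$ is differentiable at $z$ and $z^+$. Then
\[
F(z^+)-F(v)\le\B_h(v,z)-\B_h(v,z^+)-\B_h(z^+,z)\qquad\text{for all }v\in C.
\]
\end{lemma}

\begin{proof}
The function $H=F+\B_h(\cdot,z)-\B_h(\cdot,z^+)$ is convex, since it differs from $F$ by an affine function. For $v_t=z^++t(v-z^+)$ with $t\downarrow0$, convexity and the minimality of $z^+$ give
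\[
t\bigl(H(v)-H(z^+)\bigr)\ge H(v_t)-H(z^+)\ge-\B_h(v_t,z^+)=o(t).
\]
Hence $H(v)\ge H(z^+)$, which is the assertion.
\end{proof}

\section{Algorithm and Convergence Properties}\label{sec:main}

\subsection{Algorithmic framework}

Fix $\mu,\gamma>0$ and kernels $\psi,\phi$ with $\X\subseteq\dom\psi$ and $\Y\subseteq\dom\phi$. Put
\[
P=\mu\B_\psi,\qquad Q=\gamma\B_\phi,\qquad \B(u,u')=P(x,x')+Q(y,y').
\]
From $u^0\in\U$, SPIDA generates $u^k=(x^k,y^k)$ by
\begin{align}
\ty^{k+1}&=\arg\min_{y\in\Y}\bigl\{g(y)-\langle Ax^k,y\rangle+Q(y,y^k)\bigr\},\label{stepa}\\
x^{k+1}&=\arg\min_{x\in\X}\bigl\{f(x)+\langle Ax,\ty^{k+1}\rangle+P(x,x^k)\bigr\},\label{stepb}\\
y^{k+1}&=\arg\min_{y\in\Y}\bigl\{g(y)-\langle Ax^{k+1},y\rangle+Q(y,y^k)\bigr\}.\label{stepc}
\end{align}
As in \cite{HWY}, it is understood that the kernels are differentiable at the points $x^k$, $y^k$ and $\ty^{k+1}$, so that the distances to them are defined. When $k$ is fixed, we abbreviate $(x^{k+1},\ty^{k+1},y^{k+1})$ to $(x^+,\ty,y^+)$.

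\subsection{Global convergence}\label{sec:global}

The following lemma contains all that this subsection uses about the algorithm.

\begin{lemma}\label{lem:key}
For every $k\ge0$ and $u=(x,y)\in\D$,
\begin{equation}\label{key}
\Lg(x^{k+1},y)-\Lg(x,\ty^{k+1})+R_k\le\B(u,u^k)-\B(u,u^{k+1}),
\end{equation}
where $R_k=P(x^+,x^k)+Q(y^+,\ty)+Q(\ty,y^k)-\langle A(x^+-x^k),y^+-\ty\rangle$.
\end{lemma}

\begin{proof}
Apart from their Bregman terms and additive constants, the objectives of \eqref{stepc}, \eqref{stepa} and \eqref{stepb} are
\[
-\Lg(x^+,\cdot),\qquad -\Lg(x^+,\cdot)+\langle A(x^+-x^k),\cdot\rangle,\qquad \Lg(\cdot,\ty).
\]
Lemma \ref{lem:three}, with $v=y$, $v=y^+$ and $v=x$ respectively, gives
\begin{align*}
\Lg(x^+,y)-\Lg(x^+,y^+)&\le Q(y,y^k)-Q(y,y^+)-Q(y^+,y^k),\\
\Lg(x^+,y^+)-\Lg(x^+,\ty)&\le Q(y^+,y^k)-Q(y^+,\ty)-Q(\ty,y^k)+\langle A(x^+-x^k),y^+-\ty\rangle,\\
\Lg(x^+,\ty)-\Lg(x,\ty)&\le P(x,x^k)-P(x,x^+)-P(x^+,x^k).
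\end{align*}
The sum of these three lines is \eqref{key}.
\end{proof}

\begin{assumption}\label{ass:step}
The kernel $\psi$ is $\kappa$-strongly convex, the kernel $\phi$ is $\varrho$-strongly convex, and
\[
\sigma:=\|A\|/\sqrt{\mu\kappa\gamma\varrho}<1.
\]
\end{assumption}

\begin{remark}
In \cite{HWY} it is required that $\alpha\gamma\varrho\ge1$ and $\mu\kappa>\alpha\|A\|^2$ for some $\alpha>0$. This implies $\sigma<1$, and the choice $\alpha=1/(\gamma\varrho)$ gives the converse. In this subsection, strong convexity on $\X$ and $\Y$ is enough.
\end{remark}

Under Assumption \ref{ass:step}, (B1) and the inequality $\|A\|ab\le\frac\sigma2(\mu\kappa a^2+\gamma\varrho b^2)$ yield
\begin{equation}\label{Rbound}
R_k\ge\frac{1-\sigma}2\Bigl(\mu\kappa\|x^+-x^k\|^2+\gamma\varrho\|y^+-\ty\|^2+\gamma\varrho\|\ty-y^k\|^2\Bigr)\ge0.
\end{equation}

\begin{theorem}\label{thm:erg}
Let Assumption \ref{ass:step} hold, and put $\widehat x^N=\frac1N\sum_{k=1}^Nx^k$ and $\widehat y^N=\frac1N\sum_{k=1}^N\ty^k$.\footnote{These are the averages used in the proof in \cite{HWY}. The statement there sums from $0$ to $N-1$, although $\ty^0$ is not defined.} Then
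\[
\Lg(\widehat x^N,y)-\Lg(x,\widehat y^N)\le\frac{\B(u,u^0)}N\qquad\text{for all }u=(x,y)\in\U,\ N\ge1.
\]
\end{theorem}

\begin{proof}
If $u\in\D$, drop $R_k\ge0$ from \eqref{key}, sum over $0\le k<N$ and apply Jensen's inequality. Otherwise the left side is $-\infty$.
\end{proof}

We come to the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:step} hold. Then $\{u^k\}$ is bounded. If the kernels are differentiable on $\X$ and $\Y$, or merely at the components of one cluster point of $\{u^k\}$, then $\{u^k\}$ converges to a saddle point of \eqref{problem}.
\end{theorem}

\begin{proof}
First take $u=u^\star\in\U^\star$ in \eqref{key}. By \eqref{saddle},
\begin{equation}\label{fejer}
\B(u^\star,u^{k+1})+R_k\le\B(u^\star,u^k).
\end{equation}
Thus $\B(u^\star,u^k)$ is nonincreasing, $R_k\to0$, and $\{u^k\}$ is bounded by (B1).

Next take an arbitrary $u\in\D$, and let $u^{k_j}\to\bar u$ with the kernels differentiable at $\bar x$ and $\bar y$. By \eqref{Rbound}, also $u^{k_j+1}\to\bar u$ and $\ty^{k_j+1}\to\bar y$. Along $k_j$, both distances on the right of \eqref{key} tend to $\B(u,\bar u)$ by (B2). Since $f$ and $g$ are lower semicontinuous, we obtain $\Lg(\bar x,y)-\Lg(x,\bar y)\le0$. Hence $\bar u\in\U^\star$.

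Finally take $u^\star=\bar u$ in \eqref{fejer}. The sequence $\B(\bar u,u^k)$ is nonincreasing and tends to $0$ along $k_j$. So it tends to $0$, and $u^k\to\bar u$ by (B1).
\end{proof}

\begin{remark}\label{rem:scope}
Let $h(u)=\mu\psi(x)+\gamma\phi(y)$. The convergence proof in \cite[Section 3.2]{HWY} uses, without stating a hypothesis for them, the limits
\begin{equation}\label{tacit}
\nabla h(u^{k_j+1})-\nabla h(u^{k_j})\to0\qquad\text{and}\qquad\B(\bar u,u^{k_j})\to0
\end{equation}
along a subsequence $u^{k_j}\to\bar u$. These limits can replace differentiability at $\bar u$ in our proof as well, because the right side of \eqref{key} equals
\[
\langle\nabla h(u^{k+1})-\nabla h(u^k),u-u^k\rangle-\B(u^k,u^{k+1}),
\]
whose upper limit along $k_j$ is then at most $0$. We therefore cover every case in which the original argument is valid.

The hypothesis on a single cluster point appears, for optimistic mirror descent, in \cite[Lemma 5]{Ora}. For the entropy kernel with all cluster points on the boundary, \eqref{tacit} may fail. Neither proof then applies, and we make no claim about the iterates. A separate boundary argument for a related method on smooth problems is given in \cite{Ora}.
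\end{remark}

\subsection{Linear convergence}

Following \cite{HWY}, define $\dist_\B^2(u,\U^\star)=\inf_{u^\star\in\U^\star}\B(u^\star,u)$ and
\[
\E(u)=\bigl\{u-\Pi_\U(u-v)\;:\;v\in(\partial f(x)+A^\top y)\times(\partial g(y)-Ax)\bigr\},
\]
where $\Pi_\U$ is the Euclidean projection onto $\U$. We make the same additional assumption as they do.

\begin{assumption}\label{ass:eb}
The gradients $\nabla\psi$ and $\nabla\phi$ are Lipschitz continuous on $\R^n$ and $\R^m$, with constants $L_\psi$ and $L_\phi$. For each $\omega>0$ there is $\eta>0$ such that
\[
\dist_\B(u,\U^\star)\le\eta\dist(0,\E(u))\qquad\text{whenever }u\in\U,\ \|u\|\le\omega.
\]
\end{assumption}

In view of \eqref{fejer}, it suffices to bound the residual by $R_k$. We do so by observing that the primal residual is, up to sign, the gradient of $R_k$ with respect to $x^+$.

\begin{lemma}\label{lem:res}
Under Assumptions \ref{ass:step} and \ref{ass:eb},
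\[
R_k\ge\beta\dist^2(0,\E(u^{k+1})),\qquad\text{where}\quad\beta=\min\Bigl\{\frac1{2\mu L_\psi},\ \frac{(1-\sigma^2)\varrho}{4\gamma L_\phi^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $d=y^+-\ty$ and $\Psi(x)=P(x,x^k)-\langle A(x-x^k),d\rangle$. Optimality in \eqref{stepb} and \eqref{stepc} means that
\[
p:=-\nabla\Psi(x^+)\in\partial f(x^+)+A^\top y^+,\qquad
q:=\gamma\bigl(\nabla\phi(y^k)-\nabla\phi(y^+)\bigr)\in\partial g(y^+)-Ax^+.
\]
Since $\Pi_\U$ is nonexpansive and fixes $u^{k+1}$, we have $\dist^2(0,\E(u^{k+1}))\le\|p\|^2+\|q\|^2$.

The gradient of $\Psi$ is $\mu L_\psi$-Lipschitz, so the step from $x^+$ to $x^++p/(\mu L_\psi)$ lowers $\Psi$ by at least $\|p\|^2/(2\mu L_\psi)$. On the other hand, (B1) gives
\[
\inf\Psi\ge-\frac{\|A\|^2\|d\|^2}{2\mu\kappa}=-\frac{\sigma^2\gamma\varrho}2\|d\|^2.
\]
It follows that
\[
R_k=\Psi(x^+)+Q(y^+,\ty)+Q(\ty,y^k)\ge\frac{\|p\|^2}{2\mu L_\psi}+\frac{(1-\sigma^2)\gamma\varrho}2\bigl(\|d\|^2+\|\ty-y^k\|^2\bigr).
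\]
The bound $\|q\|^2\le2\gamma^2L_\phi^2(\|d\|^2+\|\ty-y^k\|^2)$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:lin}
Let Assumptions \ref{ass:step} and \ref{ass:eb} hold, let $\eta$ correspond to some $\omega\ge\sup_k\|u^k\|$, and put $\vartheta=\beta/\eta^2>0$. Then
\[
(1+\vartheta)\dist_\B^2(u^{k+1},\U^\star)\le\dist_\B^2(u^k,\U^\star)\qquad\text{for all }k\ge0.
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:res} and the error bound give $R_k\ge\vartheta\dist_\B^2(u^{k+1},\U^\star)$. Insert this in \eqref{fejer} and take the infimum over $u^\star\in\U^\star$.
\end{proof}

\begin{remark}
The constant stated in \cite{HWY} is
\[
\frac1{\eta^2}\min\Bigl\{\frac{\varrho}{4\gamma L_\phi^2},\ \frac{\gamma\varrho-1/\alpha}{4(\|A\|^2+\gamma^2L_\phi^2)},\ \frac{\kappa}{4\mu L_\psi^2}\Bigr\}.
\]
It does not exceed $\vartheta$, since $\kappa\le L_\psi$ and every admissible $\alpha$ satisfies $0\le\gamma\varrho-1/\alpha<(1-\sigma^2)\gamma\varrho$. Thus Theorem \ref{thm:lin} contains the original linear rate, including its constant.
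\end{remark}

\section{A Counterexample for Irregular Kernels}\label{sec:ex}

In this section, we show that Assumption \ref{ass:step} alone does not imply convergence, even for kernels with all the properties listed in \cite[Section 2]{HWY}. Nonconvergent Bregman iterations are known in other settings \cite{BP,LW}. Our example uses the fact, studied by Pauwels \cite{Pau}, that $z\to\bar z$ need not imply $\B_h(\bar z,z)\to0$ when $z$ approaches a boundary point tangentially.

\begin{proposition}
There is an instance of \eqref{problem} with $\U^\star\ne\emptyset$, and there are kernels satisfying Assumption \ref{ass:step}, finite on $\X$ and $\Y$ and differentiable wherever they have a subgradient, for which SPIDA is well defined and $\{x^k\}$ does not converge.
\end{proposition}

\begin{proof}
\emph{The data.} Take $A=0$, $\Y=\R$, $g=0$, $\phi(y)=y^2/2$ and $\mu=\gamma=1$, so that $y^k$ is constant. Write $x=(t,z)$ with $t=(t_1,t_2)\in\R^2$ and $z\in\R$, and let $\X=\{x:t_1^2\le2t_2\}$. For $t_2>0$ put
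\[
r=t_1/t_2,\qquad s=t_1^2/t_2,\qquad s_\pm=s\,w_\pm(\log|r|),\qquad\text{where }w_\pm(\tau)=\sqrt{1\pm\varepsilon\sin\tau},
\]
with $s_\pm=0$ if $r=0$. Define
\[
f(x)=t_2e^{-r}\quad(x\in\X),\qquad
\psi(x)=\max\{s_+-z,0\}^2+z^2+\tfrac12s_-^2+\tfrac12\|t\|^2-\sqrt{t_2}.
\]
At $t=0$ we set $f=s_\pm=0$. At the remaining points with $t_2\le0$ we set $\psi=+\infty$.

The functions $r\mapsto r^2w_\pm(\log|r|)$ are $C^1$. For $r\ne0$ their second derivatives are $2w_\pm+3w_\pm'+w_\pm''=2+O(\varepsilon)$, uniformly in $r$. Fix $\varepsilon\in(0,1)$ so small that both functions are convex. Then $s_\pm$ and $f$ are perspectives of nonnegative convex functions, and $s_\pm\to\infty$ as $t$ approaches a point $(t_1,0)$ with $t_1\ne0$. Consequently $f$ is closed and convex, and $\psi$ is closed, $1$-strongly convex, finite on $\X$ and $C^1$ on $\{t_2>0\}$.

The minimizers of $f$ are the points with $t=0$. At these points $\psi$ has slope $-\infty$ in the feasible direction $(0,1,0)$, while $f$ has slope $1$. So $\psi$ has no subgradient there, and the unique solution of each subproblem \eqref{stepb} has $t_2>0$.

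\emph{The iteration.} Start at $x^0=(1,1,\frac12)$, where $\partial_z\psi=0$. Neither $f$ nor $\X$ involves $z$, so $\partial_z\psi(x^k)=0$ for all $k$. This equation says that $z=s_+/2$, that is,
\begin{equation}\label{zk}
z^k=\tfrac12s_k\,w_+(\log|r_k|).
\end{equation}
Since $s_+^2+s_-^2=2s^2$, at such points $\psi$ has the same value and the same $t$-gradient as $s^2+\frac12\|t\|^2-\sqrt{t_2}$. Write this gradient as $(a,-b)$, so that
\[
a=(4s+t_2)r,\qquad b=2sr^2-t_2+\tfrac12t_2^{-1/2}.
\]
By \eqref{fejer}, the quantity
\begin{equation}\label{energy}
\B_\psi(0,x^k)=s_k^2+\tfrac12\|t^k\|^2+\tfrac12\sqrt{t_2^k}
\end{equation}
is nonincreasing from its initial value $5/2$. Hence $\{t^k\}$ is bounded and $s_k<2$, so $x^k$ is interior to $\X$. Therefore $\nabla\psi(x^k)=\nabla\psi(x^{k-1})-\nabla f(x^k)$, which reads
\[
a_k=a_{k-1}+\delta_k,\qquad b_k=b_{k-1}+(1+r_k)\delta_k,\qquad\text{where }\delta_k=e^{-r_k}.
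\]
In particular $a_k\ge a_0=5$, so $r_k>0$ and $\delta_k<1$. If $\{a_k\}$ is bounded, then $\delta_k\to0$. If it is not, then $r_k=a_k/(4s_k+t_2^k)\to\infty$. In both cases $r_k\to\infty$. Thus $t^k=(s_k/r_k,s_k/r_k^2)\to0$, and \eqref{energy} shows that $s_k$ has a limit $\bar s$.

\emph{The limit $\bar s$ is positive.} We have $2b-ra=t_2^{-1/2}-2t_2-s$, which is positive at $x^k$ for large $k$. With $c_k=a_k+b_k$, this gives $(2+r_k)a_k\le2c_k$. For such $k$, using $\delta_k<1$ in the second inequality, we find
\begin{gather*}
c_{k-1}=c_k-(2+r_k)\delta_k\ge c_k\,(1-2\delta_k/a_k),\\
a_{k-1}(a_{k-1}-1)\le a_k(a_k-1)\,(1-2\delta_k/a_k).
\end{gather*}
So $c_k/(a_k(a_k-1))$ is eventually nonincreasing, and $c_k\le Ca_k^2$ for some $C>0$. Then
\[
r_k\le2c_k/a_k\le2Ca_k=2C(4s_k+t_2^k)\,r_k
\]
for large $k$, and therefore $\bar s\ge1/(8C)$.

\emph{Oscillation.} Since $a_k/a_{k-1}\to1$ and $4s_k+t_2^k\to4\bar s>0$, the sequence $\log r_k$ tends to infinity with increments tending to zero. Hence $\sin\log r_k$ has both $1$ and $-1$ as cluster points. By \eqref{zk}, $\{z^k\}$ has the distinct cluster points $\frac12\bar s\sqrt{1\pm\varepsilon}$.
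\end{proof}

\section{Conclusions}\label{sec:con}

We derived the convergence of SPIDA from the single inequality \eqref{key}, obtained by using each subproblem once. The ergodic rate follows by summation, and the linear rate by one further estimate of the remainder. The continuity of the kernels that is implicit in the original proof is all that our proof needs, and it cannot simply be omitted. We leave open whether the iterates always converge for the entropy kernel and arbitrary nonsmooth $f$ and $g$.

\end{document}
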